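# Estimation and variable selection in the log-normal joint frailty model when the number of covariates is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint frailty model of recurrent and terminal events when each submodel has up to $\kappa n$ covariates, for a fixed $\kappa<1$. The designs are arbitrary matrices of full column rank, and the coefficients need not be sparse. We assume a nondegenerate log-normal frailty, bounded linear predictors, unknown baseline hazards that are positive and analytic near time zero, and no censoring during an initial period.

Suppose that the association parameter satisfies $\gamma<1$ and $\gamma\ne0$. Then every linear contrast of either coefficient vector can be estimated with the accuracy of least squares in a Gaussian linear model, up to a factor $\exp(C\log n/\log\log n)=n^{o(1)}$. Thresholding recovers the true model when the nonzero coefficients are sufficiently far above this error level.

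On certain well-conditioned designs the extra factor is unavoidable, apart from the value of $C$. Such designs also force a polynomial loss for the recurrence coefficients when $\gamma=1$. They allow no polynomial rate for those coefficients when $\gamma>1$, for the terminal coefficients when $\gamma=0$, or for either when the frailty is absent. In this worst-case sense, unobserved heterogeneity can make high-dimensional estimation easier.

## 1. Introduction

Patients who are admitted to hospital repeatedly are also at risk of death, and the two risks are usually related through characteristics that were never recorded. The joint frailty model of Liu, Wolfe and Huang (2004) describes this by a random effect. It enters the log recurrence rate with coefficient one and the log death hazard with coefficient $\gamma$. Zeng and Lin (2009) developed likelihood theory for such models with a fixed number of covariates. Electronic health records now supply very many covariates, so it matters how many the model can accommodate.

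Han et al. (2020) selected variables in this model by the minimum information criterion, again in fixed dimension. Chan et al. (2024) proposed Broken Adaptive Ridge regression for a diverging number of covariates $p_n<n$. Their oracle theorem assumes $p_nq_n/\sqrt n\to0$, where $q_n$ is the number of nonzero coefficients. Most of the range $p_n<n$ is therefore left open.

This gap reflects a general difficulty in nonlinear regression. The bias of maximum likelihood can dominate once the dimension exceeds $\sqrt n$ (Portnoy, 1988). The jackknife extends the range to about $n^{2/3}$ (Lin et al., 2024), and iterated bias correction reaches $n^\alpha$, $\alpha<1$, in sufficiently smooth problems (Koltchinskii, 2022). For dimension proportional to $n$, there are results on generalized linear models (Sur and Candès, 2019; Chen, Liu and Mukherjee, 2024) and on the Cox model (Zhang, Zhou and Ye, 2022). These rely on a random design that is Gaussian or satisfies universality conditions. Recent theory for restricted likelihood in generalized mixed models lets the cluster sizes diverge (Gao, Mo and Lyu, 2026), whereas follow-up per patient is bounded here.

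We make three contributions. The first two assume a log-normal frailty, bounded linear predictors, baseline hazards analytic near zero, and no early censoring.

**First**, for $\gamma<1$ and $\gamma\ne0$, we convert the event histories into pseudo-responses that obey two linear models. Least squares then attains its usual accuracy up to a factor $n^{o(1)}$. This holds for every full-rank design with at most $\kappa n$ columns per submodel. The frailty variance and $\gamma$ are estimated at rate $n^{-1/2+o(1)}$. To our knowledge, no earlier result for a frailty model covers arbitrary designs of this dimension.

**Second**, in the same setting we obtain exact variable selection. For well-conditioned designs, a signal strength of $n^{-1/2+o(1)}$ suffices.

**Third**, we prove lower bounds on explicit designs. They show that the order of the logarithm of the extra factor is optimal, and that the restrictions on $\gamma$ cannot be removed. They also show that without the frailty no estimator has a polynomial rate.

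The frailty helps for the following reason. Without it, the mean of a bounded statistic from bounded follow-up is an entire function of the hazard, and such a function approximates the logarithm only at great cost in variance. With it, a few subjects have very large hazards, whose logarithms can be read from their event times. These subjects reveal the tail of a normal distribution, and the tail determines its centre.

Several ingredients come from earlier work. Least squares on synthetic responses goes back to Koul, Susarla and Van Ryzin (1981). Combining convex duality with complex analysis to control bias follows Polyanskiy and Wu (2019). Our variance estimator is related to the leave-out forms of Kline, Saggio and Sølvsten (2020). We recover the terminal baseline by a ratio of derivatives, as in Horowitz (1996), and fix its scale at time zero, as in Ridder and Woutersen (2003). The lower bounds use moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

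Section 2 gives the model, the procedure and its properties. Section 3 gives the lower bounds, and Section 4 discusses limitations. The proofs are in the Appendices.

## 2. Model and Methods

### 2.1 Notation and model

There are $n$ independent subjects. Subject $i$ has nonrandom covariates $\mathbf Z_{i,j}\in\mathbb R^{d_j}$, which form the rows of a matrix $\mathbf X_j$, $j=1,2$. Put

$$
\eta_{ij}=\boldsymbol\beta_j^\top\mathbf Z_{i,j},\qquad
\mu_{i1}=e^{\eta_{i1}+u_i},\qquad
\mu_{i2}=e^{\eta_{i2}+\gamma u_i},\qquad u_i\sim N(0,\phi^2).
$$

Given $u_i$, the recurrences form a Poisson process $N_i$, and the terminal event time $D_i$ is independent of $N_i$. Their respective hazards are

$$
r_i(t)=r_0(t)\mu_{i1},\qquad h_i(t)=h_0(t)\mu_{i2}. \tag{2.1}
$$

With censoring time $C_i$, we observe $Y_i=\min(C_i,D_i)$, the indicator $I(D_i\le C_i)$, and $N_i$ on $[0,Y_i]$. We normalize $r_0(0)=h_0(0)=1$, so unknown initial hazard levels are represented by intercepts. The cumulative baselines are $R_0$ and $H_0$.

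Throughout,

$$
k=\lceil \log n/\log\log n\rceil,\qquad s=e^{-\sqrt k}.
$$

Thus $e^{Ck}=n^{o(1)}$ for every constant $C$, while $k^k=n^{1+o(1)}$. We write $\varphi_{\eta,\sigma}$ for the $N(\eta,\sigma^2)$ density, and

$$
\mathrm{po}_J(y)=\frac{y^Je^{-y}}{J!},\qquad
\mathrm{bi}(J;N,q)=P\{\mathrm{Binomial}(N,q)=J\}.
$$

### 2.2 Estimation and variable selection procedure

The procedure uses a known bound $B\ge2$, specified in Section 2.3. Define

$$
K_J(w)=\frac{e^{Jw-e^w}}{(J-1)!},\qquad
\mathcal K_Jf(x)=\int K_J(v-x)f(v)\,dv .
$$

If a homogeneous Poisson process has a log rate with density $f$, then $\mathcal K_Jf$ is the density of minus the logarithm of its $J$th event time.

Let $\mathcal G_a$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish outside $[a,a^2]$. Take $a=C_1\sqrt k$, with $C_1$ and $C_2$ as in Lemma 2. Let $\Theta$ be a compact subset of $\Theta_0=[-B,B]\times[B^{-2},B^2]$. For $r=1,2$, let $g_{J,r,\Theta}$ minimize

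$$
\sup_{(\eta,\sigma)\in\Theta}
\left|\int g(x)\,\mathcal K_J\varphi_{\eta,\sigma}(x)\,dx-\int v^r\varphi_{\eta,\sigma}(v)\,dv\right|
\quad\text{over } g\in e^{C_2k}\mathcal G_a . \tag{2.2}
$$

This is a convex problem that does not involve the data.

Fix a grid of $[B^{-4},B^4]$ that contains the endpoints and has mesh at most $1/k$ and $O(k)$ points. For a real number $x$, let $\sigma_0^2$ be the nearest grid point, and put

$$
\Theta[x]=\{(\eta,\sigma)\in\Theta_0:|\sigma^2-\sigma_0^2|\le1/k\}.
$$

Finally, let $\mathbf M=\mathbf I-\mathbf X_1(\mathbf X_1^\top\mathbf X_1)^{-1}\mathbf X_1^\top$.

**Step 1.** For $x\ge\sqrt k$, define

$$
U_i(x)=k\sum_{l=1}^k(-1)^{l-1}\binom kl\,
\mathrm{bi}\{k;N_i(le^{-x}),1/l\}\,I(D_i>le^{-x}).
$$

This extrapolation removes the effects of death and of the baseline hazards. Put $\psi_i^{(r)}(\Theta)=\int g_{k,r,\Theta}(x)U_i(x)\,dx$ and

$$
\widehat\sigma^2(\Theta)=\frac1{n-d_1}\Big\{\sum_iM_{ii}\psi_i^{(2)}(\Theta)
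+\sum_{i\ne l}M_{il}\psi_i^{(1)}(\Theta)\psi_l^{(1)}(\Theta)\Big\}. \tag{2.3}
$$

**Step 2.** Set $\Theta_1=\Theta[\widehat\sigma^2(\Theta_0)]$. The recurrence pseudo-responses are $\widehat\psi_{i1}=\psi_i^{(1)}(\Theta_1)$. Let $\widehat\phi^2$ be the projection of $\widehat\sigma^2(\Theta_1)$ onto $[B^{-2},B^2]$.

**Step 3.** Let $J_n=\lceil2\log n\rceil$ and $\xi_i(t)=\mathrm{bi}\{J_n;N_i(s),1/2\}I(D_i>t)$, and let $\Psi$ be the digamma function. Let $\widehat S$ and $\widehat W$ be the polynomials of degree less than $k$ whose values at $t=s,2s,\dots,ks$ are

$$
\widehat S(t)=\frac1n\sum_iM_{ii}\xi_i(t),
$$

$$
\widehat W(t)=\frac1n\sum_{i:\,\xi_i(t)\ne0}\xi_i(t)\Big[M_{ii}\{N_i(s)-2J_n\}
+\widehat\phi^{-2}\Big\{M_{ii}\Psi(N_i(s)-J_n+1)+\sum_{l\ne i}M_{il}\widehat\psi_{l1}\Big\}\Big].
$$

Define

$$
\widehat G=\frac{\widehat W-\widehat W(0)\widehat S/\widehat S(0)}{\widehat S'},\qquad
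\widehat\gamma=\widehat G'(0),\qquad
\widehat H(t)=t\exp\int_0^t\Big\{\frac{\widehat\gamma}{\widehat G(z)}-\frac1z\Big\}dz\quad(0<t\le s).
$$

Any quantity that is undefined may be set arbitrarily.

**Step 4.** With $\Theta_2=\Theta[\widehat\gamma^2\widehat\phi^2]$, the terminal pseudo-responses are

$$
\widehat\psi_{i2}=g_{1,1,\Theta_2}\{-\log\widehat H(D_i)\}\,I(D_i\le s).
$$

**Step 4′ (alternative).** Suppose $h_0$ is known to be constant near zero, as in a piecewise constant model. Then $\widehat\psi_{i2}$ may instead be obtained from Steps 1 and 2. Replace $\mathbf X_1,d_1$ by $\mathbf X_2,d_2$, and use $\psi_i^{(r)}(\Theta)=g_{1,r,\Theta}(-\log D_i)I(D_i\le s)$.

**Step 5.** Compute $\widehat{\boldsymbol\beta}_j=(\mathbf X_j^\top\mathbf X_j)^{-1}\mathbf X_j^\top\widehat{\boldsymbol\psi}_j$. Let $v_{jl}$ be the $l$th diagonal entry of $(\mathbf X_j^\top\mathbf X_j)^{-1}$. Retain the covariates with $|\widehat\beta_{jl}|>\lambda_n\sqrt{v_{jl}}$, and refit by least squares on the retained columns.

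### 2.3 Properties of the estimator

We use the following conditions, with fixed $B\ge2$ and $t_0\in(0,1)$.

**C1.** Each $\mathbf X_j$ has full column rank, and $d_j\le(1-1/B)n$.

**C2.** $|\eta_{ij}|\le B$ for all $i$ and $j$, $\;1/B\le\phi\le B$, and $|\gamma|\le B$.

**C3.** $C_i>t_0$ for all $i$. On $[0,t_0]$, the hazards $r_0$ and $h_0$ agree with functions that are holomorphic and bounded by $B$ on the disc $|z|\le t_0$.

Condition C3 allows polynomial and Gompertz baselines, and splines or step functions whose first knot exceeds $t_0$. After $t_0$, the baselines and the censoring mechanism are unrestricted.

In this section and in Appendices I and II, the positive constants $c$ and $C$ depend only on $B$ and $t_0$, as does the meaning of "large $n$". An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c(\log n)^2}$ for large $n$.

**Theorem 1 (Reduction to a linear model).** *Assume C1–C3. Say that submodel $j$ is linearized if, for each nonrandom $\mathbf w\in\mathbb R^n$,*

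$$
|\mathbf w^\top(\widehat{\boldsymbol\psi}_j-\mathbf X_j\boldsymbol\beta_j)|\le e^{Ck}\|\mathbf w\|\quad\text{w.o.p.} \tag{2.4}
$$

1. *If $\gamma\le1-1/B$, then submodel 1 is linearized, and $|\widehat\phi-\phi|+|\widehat\gamma-\gamma|\le e^{Ck}n^{-1/2}$ w.o.p.*
2. *If $\gamma\le1-1/B$ and $|\gamma|\ge1/B$, then submodel 2 is linearized.*
3. *If $h_0$ is constant on $[0,t_0]$, $|\gamma|\ge1/B$, and Step 4′ is used, then submodel 2 is linearized, whether or not $\gamma<1$.*

*In each linearized submodel, for each nonrandom $\mathbf b\in\mathbb R^{d_j}$,*

$$
|\mathbf b^\top(\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j)|
\le e^{Ck}\{\mathbf b^\top(\mathbf X_j^\top\mathbf X_j)^{-1}\mathbf b\}^{1/2}\quad\text{w.o.p.} \tag{2.5}
$$

**Corollary 1 (Variable selection).** *Suppose that submodel $j$ is linearized by Theorem 1. Take $\lambda_n=\exp(\log n/\sqrt{\log\log n})=n^{o(1)}$, and assume that every nonzero $\beta_{jl}$ satisfies $|\beta_{jl}|\ge2\lambda_n\sqrt{v_{jl}}$. Then, w.o.p., Step 5 retains exactly the nonzero coefficients, and $\widehat{\boldsymbol\beta}_j$ gives their signs correctly. The refitted estimator satisfies (2.5) with $\mathbf X_j$ replaced by its relevant columns.*

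Theorem 1 requires no sparsity. For a well-conditioned design, the signal condition of Corollary 1 together with C2 implies that there are $O(n/\lambda_n^2)$ nonzero coefficients.

## 3. Lower Bounds

Throughout this section, $r_0=h_0=1$ and $C_i=1$. These quantities, together with $\phi$ and $\gamma$, are known to the statistician.

The design factor in (2.5) is necessary for every design. To see this, compare $\boldsymbol\beta_j=0$ with the multiple of $(\mathbf X_j^\top\mathbf X_j)^{-1}\mathbf b$ for which $\|\mathbf X_j\boldsymbol\beta_j\|=c$. Even with the frailties revealed, the Kullback–Leibler divergence is

$$
\sum_iE_0(\mu_{ij}Y_i)(e^{\eta_{ij}}-1-\eta_{ij})\le Cc^2,
$$

while the two contrasts differ by $c\{\mathbf b^\top(\mathbf X_j^\top\mathbf X_j)^{-1}\mathbf b\}^{1/2}$.

For the factor $e^{Ck}$ and the restrictions on the frailty, we use the following design in both submodels. Fix an integer $T\ge1$, and let $m$ be the largest power of two with $Tm\le n/4$. Take a Hadamard matrix of order $m$ whose first column consists of ones. Assign each of its rows to a group of $T$ subjects, assign zero covariates to everyone else, and add an intercept.

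The entries of this design lie in $\{0,\pm1\}$, and the eigenvalues of $\mathbf X_j^\top\mathbf X_j/n$ lie in $[1/12,5/4]$. Every leverage is at most $1/T$. The first Hadamard column acts as a treatment indicator, and $\theta_j$ denotes its coefficient in submodel $j$.

**Theorem 2 (Optimality).** *Fix $B\ge2$, $T\ge1$, $\phi\in[0,B]$ and $\gamma\in[-B,B]$, and use the design above. For all large $n$,*

$$
\inf_{\widehat\theta}\ \sup_{\boldsymbol\beta_1,\boldsymbol\beta_2:\ \max_{i,l}|\eta_{il}|\le B}
P\big(|\widehat\theta-\theta_j|\ge\Delta_n\big)\ge\frac14
$$

*in each of the following cases. The constants $c,C>0$ may depend on the fixed quantities.*

1. *$\Delta_n=n^{-1/2}e^{ck}$, if $T=1$, $\phi>0$, and either $j=1$, or $j=2$ with $\gamma\ne0$.*
2. *$\Delta_n=n^{-0.48}$, if $j=1$ and $\gamma=1$.*
3. *$\Delta_n=e^{-Ck}=n^{-o(1)}$, if $j=1$ with $\gamma>1$ or $\phi=0$, or if $j=2$ with $\gamma\phi=0$.*

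Consequently, in the settings of Theorem 1, the minimax error for one coefficient over well-conditioned designs is

$$
n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}.
$$

Parts 2 and 3 hold for every fixed $T$. They therefore apply at arbitrarily small fixed bounds on the leverages and on $d_j/n$.

## 4. Discussion and Conclusion

Under C1–C3, with $\gamma$ bounded away from zero and staying below one by a fixed margin, the joint frailty model supports nearly parametric estimation with any fixed fraction of $n$ covariates per submodel. The boundary $\gamma=1$ has a direct meaning. Below it, very frail subjects have many recurrences before they die. At or above it, death comes too soon for their recurrence rate to be read accurately.

These results describe what is possible asymptotically. The factor $e^{Ck}$ may be very large at realistic sample sizes, and we make no claim about finite-sample performance or limiting distributions. The procedure uses only early follow-up and depends on the normal tail of $u_i$, so it should not be expected to tolerate a misspecified frailty law.

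Three questions remain open: the exact rate at $\gamma=1$, the terminal coefficients when $\gamma\ge1$ and the shape of $h_0$ near zero is unknown, and the best constant in $e^{Ck}$.

## Appendix I: Construction of the Weight Functions

Put $c_0=1/(4B^4)$ and $C_0=B^4$. For an entire function $f$ and an integrable real function $F$, define

$$
\|f\|_*=\sup_{x,y\in\mathbb R}|f(x+iy)|e^{c_0x^2-C_0y^2},\qquad
|F|_a=\sup_{g\in\mathcal G_a}\int gF .
$$

Note that $|F|_a\le a^2\|F\|_1$. The first lemma shows that early event times determine a Gaussian-like function with controlled instability.

**Lemma 1.** *For all large $a$, all integers $1\le J\le a^2$, and all entire $f$ that are real on $\mathbb R$ and satisfy $\|f\|_*<\infty$,*

$$
\int(1+v^2)|f(v)|\,dv\le e^{Ca^2}|\mathcal K_Jf|_a+e^{-ca^2}\|f\|_* . \tag{A1}
$$

**Proof of Lemma 1.** Normalize $\|f\|_*=1$, so that the left side is bounded by a constant. Put $F=\mathcal K_Jf$. It suffices to show, for a large constant $A$, that $|F|_a\le e^{-3Aa^2}$ forces the left side to be at most $e^{-ca^2}$.

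Since $K_J$ is a probability density, $F(z)=\int K_J(w)f(z+w)\,dw$ is entire, with $|F(x+iy)|\le e^{C_0y^2}$. Hence $|F'|\le e^{C_0}$ on $\mathbb R$. Testing against the functions $\pm(h-|x-x_0|)_+$, with $h=e^{-Aa^2}$, gives

$$
|F(x_0)|\le Ce^{-Aa^2},\qquad a+1\le x_0\le a^2-1 .
$$

We now use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function is bounded by $M_1$ on a domain and by $M_0\le M_1$ on part of its boundary, then it is bounded at $z$ by $M_0^{\omega(z)}M_1^{1-\omega(z)}$. Here $\omega$ is the harmonic measure of that part of the boundary.

Apply this to $z\mapsto F(az)$ on $\{|z|<4\}\setminus[2,3]$. On $[-1,2]$, the harmonic measure of the slit is at least an absolute constant $\alpha>0$. Thus $|F|\le(Ce^{-Aa^2})^\alpha e^{16C_0a^2}$ on $[-a,2a]$. For large $A$, we conclude that $|F|\le e^{-a^2}$ on $[-a,a^2-1]$.

For the right tail, $K_J(w)=J\,\mathrm{po}_J(e^w)\le Je^w$, so $|F(x)|\le CJe^{-x}$. For $x\le-a$, let $\Gamma_J$ be a gamma variable with shape $J$ and unit scale. Then

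$$
|F(x)|\le e^{-c_0x^2/4}+P(\Gamma_J\ge e^{|x|/2})
\le e^{-c_0x^2/4}+2^J\exp(-e^{|x|/2}/2)\le2e^{-c_0x^2/4},
$$

because $J\le x^2$. Combining the three ranges gives $\|F\|_1\le e^{-c_1a^2}$ for some $c_1>0$.

The Fourier transform of $K_J$ has modulus

$$
\frac{|\Gamma(J+i\omega)|}{\Gamma(J)}\ge|\Gamma(1+i\omega)|
=\Big(\frac{\pi\omega}{\sinh\pi\omega}\Big)^{1/2}\ge e^{-\pi|\omega|/2}.
$$

The Fourier transform of $f$ is therefore at most $e^{-c_1a^2+\pi|\omega|/2}$ in modulus. Shifting the contour by $\pm4i$ also bounds it by $Ce^{-4|\omega|}$. The geometric mean of the two bounds is at most $Ce^{-c_1a^2/2-|\omega|}$, so Fourier inversion gives $\sup_{\mathbb R}|f|\le Ce^{-c_1a^2/2}$. Taking the geometric mean with $|f(v)|\le e^{-c_0v^2}$ and integrating completes the proof. ∎

**Lemma 2.** *There are constants $C_1\ge2$ and $C_2$, depending only on $B$, such that the following holds for large $n$, $J\in\{1,k\}$ and $r\in\{1,2\}$. The minimum in (2.2) is attained. It is at most $e^{-k}$ for $\Theta=\Theta_0$, and at most $n^{-2}$ for every $\Theta=\Theta[x]$.*

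**Proof of Lemma 2.** The set $\mathcal G_a$ is convex and compact in the uniform norm, so the minimum is attained. By the Hahn–Banach theorem in $C(\Theta)$, it equals

$$
\sup_{\|\nu\|\le1}\Big\{\int v^rf_\nu(v)\,dv-e^{C_2k}|\mathcal K_Jf_\nu|_a\Big\},
\qquad f_\nu=\int_\Theta\varphi_{\eta,\sigma}\,d\nu . \tag{A2}
$$

Here $\nu$ is a signed measure and $\|\nu\|$ is its total variation. Since $\|f_\nu\|_*\le C$, Lemma 1 proves the claim for $\Theta_0$, provided that $C_1$ and then $C_2$ are large enough.

Now let $\Theta=\Theta[x]$, with grid point $\sigma_0^2$, and put $\varphi_0=\varphi_{0,\sigma_0}$. In $L^2(\varphi_0)$ we have the Hermite expansion

$$
\frac{\varphi_{\eta,\sigma}(v)}{\varphi_0(v)}=\sum_{l\ge0}b_l\,\mathrm{He}_l(v/\sigma_0),\qquad
\sum_{l\ge0}b_lz^l=\exp\Big\{\frac{\eta z}{\sigma_0}+\frac{(\sigma^2-\sigma_0^2)z^2}{2\sigma_0^2}\Big\}.
$$

The $l$th term has norm $|b_l|\sqrt{l!}$. For $l\ge k$, Cauchy's estimate on $|z|=\sqrt{lk}$ bounds this norm by $(C/\sqrt k)^l$. Truncating at degree $5k$ and integrating against $\nu$ gives

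$$
f_\nu=P\varphi_0+f_1,\qquad\deg P<5k,\qquad
\int(1+v^2)|f_1|\le(C/\sqrt k)^{5k}=n^{-5/2+o(1)}. \tag{A3}
$$

Let $P^*=\max_{|v|\le\sqrt k}|P(v)|$. By Markov's polynomial inequality, $|P|\ge P^*/2$ on a subinterval of length at least $ck^{-3/2}$. Hence $\|P\varphi_0\|_1\ge e^{-Ck}P^*$. Bernstein's growth inequality gives

$$
|P(z)|\le P^*(1+2|z|/\sqrt k)^{5k}\le P^*e^{10\sqrt k|z|}\le P^*e^{c_0|z|^2+Ck}.
$$

Also $|\varphi_0(x+iy)|\le Ce^{-2c_0x^2+C_0y^2/2}$. It follows that $\|P\varphi_0\|_*\le e^{Ck}\|P\varphi_0\|_1$, with $C$ not depending on $C_1$.

For large $C_1$, the last term of (A1) with $f=P\varphi_0$ can therefore be absorbed into the left side. For large $C_2$, this yields

$$
\int(1+v^2)|P\varphi_0|\le e^{C_2k}|\mathcal K_J(P\varphi_0)|_a .
$$

By (A3), the quantity in (A2) is then at most $(1+a^2e^{C_2k})n^{-5/2+o(1)}\le n^{-2}$. ∎

## Appendix II: Proof of the Properties of the Estimator

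Put $\epsilon=1/B$. We write $\varepsilon_n$ for a bound of the form $e^{Ck}n^{-1/2}$, where $C$ may change between occurrences. After decreasing $t_0$, we may assume that $r_0(z)$, $h_0(z)$, $R_0(z)/z$ and $H_0(z)/z$ all lie within $1/4$ of one on $|z|\le t_0$. The procedure uses only times up to $ks\to0$, so censoring plays no role. When $\gamma\le1-\epsilon$,

$$
\mu_{i2}\le e^{2B}\mu_{i1}^{1-\epsilon}\quad\text{on }\{u_i>0\}. \tag{A4}
$$

We will use the following concentration fact. If $(x_i,x_i')$ are independent pairs bounded by $e^{Ck}$, then

$$
\frac1n\sum_iM_{ii}x_i\quad\text{and}\quad\frac1n\sum_{i\ne l}M_{il}x_ix_l'
\quad\text{are within }\varepsilon_n\text{ of their means w.o.p.} \tag{A5}
$$

The first assertion is Hoeffding's inequality. For the second, polarization reduces the problem to $x_i=x_i'$. The off-diagonal part $\mathbf M^\circ$ of $\mathbf M$ has operator norm at most one. After centring, Hoeffding's inequality handles the linear term. For the quadratic term, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

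$$
P(|\mathbf e^\top\mathbf M^\circ\mathbf e|>A^2t)\le2\exp\{-c\min(t^2/n,t)\}
$$

for independent centred $e_i$ with $|e_i|\le A$. Take $t=\sqrt n\log n$.

**Lemma 3.** *Assume C2, C3 and $\gamma\le1-\epsilon$. For large $n$, uniformly in $x\ge\sqrt k$ and $u_i$,*

$$
|E\{U_i(x)\mid u_i\}-K_k(\eta_{i1}+u_i-x)|\le e^{-ck^{3/2}}.
$$

**Proof of Lemma 3.** Drop the index $i$. Put $\tau=e^{-x}$, $y=\tau\mu_1$ and

$$
F(t)=\mathrm{po}_k\{yR_0(t)/t\}\,e^{-\mu_2H_0(t)}.
$$

By Poisson thinning, $\mathrm{bi}\{k;N(l\tau),1/l\}I(D>l\tau)$ has conditional mean $F(l\tau)$. Also $kF(0)=K_k(\eta_1+u-x)$. The error in question is thus $k|\Delta|$, where

$$
\Delta=\sum_{l=0}^k(-1)^l\binom klF(l\tau).
$$

If $u\le0$, then $y\le e^B\tau$ and $0\le F(l\tau)\le(2y)^k$. Hence $|\Delta|\le(C\tau)^k$.

If $u>0$, put $\rho=c\mu_1^{-(1-\epsilon)}$. By (A4), we can choose $c$ so that $\rho\le t_0$ and $\mu_2\rho\le1$. Then

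$$
|F(t)|\le e^24^k\,\mathrm{po}_k(y/2)
$$

both on the disc $|t|\le\rho$ and on the interval $[0,t_0]$. When $k\tau\le\rho/2$, use $|\Delta|\le\tau^k\max_{[0,k\tau]}|F^{(k)}|$ and Cauchy's estimate. When $k\tau>\rho/2$, bound the sum term by term. In both cases,

$$
|\Delta|\le(Ck\tau/\rho)^k\,\mathrm{po}_k(y/2)
\le(Ck\tau^\epsilon)^k(1+y^k)\,\mathrm{po}_k(y/2)\le(Ck^2\tau^\epsilon)^k .
$$

The last step uses $y^k\mathrm{po}_k(y/2)\le2^k(2k)!/k!\le(4k)^k$. Since $\tau\le e^{-\sqrt k}$, the lemma follows. ∎

Call a set $\Theta[x]$ *good for $\sigma$* if it contains $[-B,B]\times\{\sigma\}$. For $\sigma\in[B^{-2},B^2]$, this holds whenever $|x-\sigma^2|\le1/(4k)$. There are only $O(k)$ sets $\Theta[x]$. A bound that holds w.o.p. for each good set therefore holds w.o.p. for all good sets simultaneously, and so for a good set chosen from the data.

**Lemma 4.** *Assume C1–C3 and $\gamma\le1-\epsilon$. For every $\Theta$ that is good for $\phi$, we have $|\psi_i^{(1)}(\Theta)|\le e^{Ck}$ and $|E\psi_i^{(1)}(\Theta)-\eta_{i1}|\le2n^{-2}$. Moreover, w.o.p., $\Theta_1$ is good for $\phi$ and $|\widehat\phi-\phi|\le\varepsilon_n$. Finally, (2.4) holds for $j=1$.*

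**Proof of Lemma 4.** For fixed $\Theta$, the pairs $(\psi_i^{(1)},\psi_i^{(2)})$ are independent. They are bounded by $e^{Ck}$, because $|U_i|\le k2^k$.

Since $k^{3/2}/\log n\to\infty$, Lemmas 2 and 3 show that their means differ from $(\eta_{i1},\eta_{i1}^2+\phi^2)$ by at most $b_n$ in each coordinate. Here $b_n=2e^{-k}$ for $\Theta_0$, and $b_n=2n^{-2}$ for a good set.

We have $\operatorname{tr}\mathbf M=n-d_1\ge n/B$, $\mathbf M\mathbf X_1\boldsymbol\beta_1=0$ and $\|\mathbf M^\circ\|\le1$. Hence (2.3) has mean $\phi^2+O(b_n)$. By (A5),

$$
|\widehat\sigma^2(\Theta)-\phi^2|\le Cb_n+\varepsilon_n\quad\text{w.o.p.}
$$

For $\Theta_0$ this bound is $o(1/k)$, so $\Theta_1$ is good w.o.p. For good sets it gives the bound on $\widehat\phi$. Hoeffding's inequality also gives, for each good set and w.o.p.,

$$
\Big|\sum_iw_i\{\psi_i^{(1)}(\Theta)-\eta_{i1}\}\Big|\le(e^{Ck}\log n+2n^{-3/2})\|\mathbf w\|.
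$$

This proves (2.4) for $j=1$. ∎

**Lemma 5.** *Assume C1–C3 and $\gamma\le1-\epsilon$. Then $|\widehat\gamma-\gamma|\le\varepsilon_n$ w.o.p. If also $|\gamma|\ge\epsilon$, then $\sup_{0<t\le s}|\log\widehat H(t)-\log H_0(t)|\le\varepsilon_n$ w.o.p.*

**Proof of Lemma 5.** Write $J=J_n$, $y_i=\mu_{i1}R_0(s)/2$ and $F_i(t)=\mathrm{po}_J(y_i)e^{-\mu_{i2}H_0(t)}$. Let $E_+$ denote expectation restricted to $\{u_i>0\}$. Define

$$
S(t)=\frac1n\sum_iM_{ii}E_+F_i(t),\qquad
W(t)=\frac1n\sum_iM_{ii}E_+\Big[F_i(t)\Big\{y_i-J+\frac{\log y_i-\eta_{i1}}{\phi^2}\Big\}\Big].
$$

*(i) Bounds on a disc.* Let $|t|\le s^{1-\epsilon/2}$ and $u_i>0$. By (A4), $|\mu_{i2}H_0(t)|\le\vartheta(1+y_i)$, where $\vartheta=Cs^{\epsilon/2}$. Since $\vartheta J^2\to0$,

$$
|F_i(t)|\le2\,\mathrm{po}_J\{(1-\vartheta)y_i\}.
$$

Using $|\log y|\le y+1/y$, we see that $S$ and $W$ are holomorphic and bounded by $CJ$ on this disc.

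We claim that, on the same disc,

$$
|S'(t)|\ge e^{-Ck},\qquad S(0)\ge e^{-Ck}. \tag{A6}
$$

Indeed, $-S'(t)/h_0(t)=n^{-1}\sum_iM_{ii}E_+\{\mu_{i2}F_i(t)\}$. The region $y_i>J^2$ contributes $O(e^{-J^2/2})$. On $y_i\le J^2$ we have $\operatorname{Re}F_i(t)\ge\mathrm{po}_J(y_i)/2$.

Now consider the event $J\le y_i\le J+1$. It corresponds to an interval of values of $u_i$ that lies in $(0,2\sqrt k)$ and has length at least $1/(2J)$. Its probability is therefore at least $e^{-Ck}$. On this event, $\mathrm{po}_J(y_i)\ge c/\sqrt J$ and $\mu_{i2}\ge e^{-C\sqrt k}$. As $M_{ii}\ge0$ and $\sum_iM_{ii}\ge n/B$, both bounds in (A6) follow.

*(ii) An identity.* Put $G=\gamma H_0/h_0$. Differentiation gives

$$
\partial_{u_i}F_i=(J-y_i)F_i+G\,\partial_tF_i .
$$

Also $\log y_i-\eta_{i1}=u_i+\log\{R_0(s)/2\}$. Gaussian integration by parts over $u_i>0$ therefore yields, on the disc,

$$
W=GS'+\phi^{-2}\log\{R_0(s)/2\}\,S+O\{(Cs)^J\}.
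$$

The remainder is the boundary term at $u_i=0$. Since $G(0)=0$, evaluating at $t=0$ eliminates the coefficient of $S$. By (A6),

$$
G=\frac{W-W(0)S/S(0)}{S'}+O(n^{-1}). \tag{A7}
$$

*(iii) Estimation at the nodes.* Let $t\in\{s,\dots,ks\}$, and let $N'$ be Poisson with mean $y_i$ given $u_i$. Thinning gives

$$
E\{\xi_i(t)f(N_i(s)-J)\mid u_i\}=F_i(t)\,E\{f(N')\mid u_i\}.
$$

We use this with $f(N)=1$, $f(N)=N$ and $f(N)=\Psi(N+1)$. For a Poisson variable $N'$ with mean $y$,

$$
E\Psi(N'+1)=\log y+\int_y^\infty\frac{e^{-z}}z\,dz,
$$

because both sides have derivative $(1-e^{-y})/y$ and limit $\Psi(1)$ at zero.

The last integral contributes at most $\mathrm{po}_J(y)e^{-y}/y\le2^{1-J}=O(n^{-1})$. The region $u_i\le0$, where $y_i\le Cs$, also contributes $O(n^{-1})$. The statistics $\xi_i(t)f(N_i(s)-J)$ are bounded by $CJ$, since

$$
(N-J)\,\mathrm{bi}(J;N,1/2)=(J+1)\,\mathrm{bi}(J+1;N,1/2),\qquad|\Psi(N+1)|\le N+1 .
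$$

Finally, $\sum_{l\ne i}M_{il}\eta_{l1}=-M_{ii}\eta_{i1}$. Apply (A5) with each good set in place of $\Theta_1$, and then use Lemma 4. This shows that, w.o.p., $|\widehat S-S|+|\widehat W-W|\le\varepsilon_n$ at all $k$ nodes.

*(iv) Interpolation.* By (i), $S$ and $W$ differ on $|t|\le ks$ from their Taylor polynomials of degree $k-1$ by at most $CJ(ks^{\epsilon/2})^k\le e^{-ck^{3/2}}$. On $|t|\le3s$, the $l$th Lagrange basis polynomial for the nodes is bounded by

$$
\frac{(k+3)!}{(l-1)!\,(k-l)!}\le(k+3)^42^k .
$$

Thus $|\widehat S-S|+|\widehat W-W|\le\varepsilon_n$ on $|t|\le3s$. Since $1/s=e^{\sqrt k}$, Cauchy's estimate gives $|\widehat S'-S'|\le\varepsilon_n$ on $|t|\le2s$.

By (A6) and (A7), $\widehat G$ is holomorphic and within $\varepsilon_n$ of $G$ on $|t|\le2s$. Both functions vanish at zero, so Schwarz's lemma gives $|\widehat G(t)/t-G(t)/t|\le\varepsilon_n$ there. At $t=0$ this reads $|\widehat\gamma-\gamma|\le\varepsilon_n$.

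If $|\gamma|\ge\epsilon$, then $|G(t)/t|\ge3\epsilon/5$. Hence $\widehat\gamma t/\widehat G(t)-\gamma t/G(t)$ is holomorphic, is bounded by $\varepsilon_n$, and vanishes at zero. Apply Schwarz's lemma again, divide by $t$ and integrate. Since $\gamma/G=(\log H_0)'$, this gives the bound on $\log\widehat H$. ∎

**Proof of Theorem 1.** Part 1 follows from Lemmas 4 and 5.

For part 2, put $\sigma=|\gamma|\phi\in[B^{-2},B^2]$. By part 1, $\Theta_2$ is good for $\sigma$ w.o.p. For a fixed good set $\Theta$, define

$$
\psi_i^*=g_{1,1,\Theta}\{-\log H_0(D_i)\}\,I(D_i\le s).
$$

Given $u_i$, the variable $-\log H_0(D_i)$ has density $K_1(\eta_{i2}+\gamma u_i-x)$ on $x\ge-\log H_0(s)$. This range contains $[a,a^2]$, so Lemma 2 gives $|E\psi_i^*-\eta_{i2}|\le n^{-2}$. The $\psi_i^*$ are independent and bounded by $e^{Ck}$, so they satisfy (2.4) by Hoeffding's inequality.

The weight function has Lipschitz constant at most $e^{C_2k}$. By Lemma 5, replacing $H_0$ by $\widehat H$ changes every $\psi_i^*$ by at most $\varepsilon_n$, w.o.p. The weighted sum then changes by at most $\sqrt n\,\varepsilon_n\|\mathbf w\|\le e^{Ck}\|\mathbf w\|$. This proves part 2.

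In part 3, $H_0(t)=t$ near zero. By the same density calculation and Lemma 2, the statistics of Step 4′ have the bounds and means used in the proof of Lemma 4, with $(\eta_{i2},\sigma)$ in place of $(\eta_{i1},\phi)$. That proof then applies unchanged, and Lemma 3 is not needed.

Finally, (2.5) is (2.4) with $\mathbf w=\mathbf X_j(\mathbf X_j^\top\mathbf X_j)^{-1}\mathbf b$. ∎

**Proof of Corollary 1.** We have $e^{Ck}=o(\lambda_n)$. By (2.5) and a union bound, $|\widehat\beta_{jl}-\beta_{jl}|<\lambda_n\sqrt{v_{jl}}$ for all $l$, w.o.p. This gives the support and the signs. On this event the refit equals least squares on the true, nonrandom set of columns, to which (2.4) applies. ∎

## Appendix III: Proof of the Lower Bounds

Set both intercepts to zero. The subjects outside the $m$ groups then carry no information. Because the Hadamard matrix is invertible, the pairs of linear predictors of the groups can be chosen freely in $[-B,B]^2$. The coefficient $\theta_j$ is the average of their $j$th coordinates.

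Let $P_\eta$ be the law of the data of one group with predictors $\eta=(\eta_1,\eta_2)$. For a signed measure $\nu$, put $P_\nu=\int P_\eta\,d\nu$ and $\|P_\nu\|_Q=\|dP_\nu/dQ\|_{L^2(Q)}$. By Jensen's inequality, such a norm is bounded by the corresponding norm for the joint law of the data and the frailties.

**Lemma 6.** *Let $Q=P_\pi$ for a probability measure $\pi$ on $[-B,B]^2$, and let $\nu$ be a signed measure on this square with total mass zero. Both may depend on $n$. Suppose that $t>0$ satisfies*

$$
t\|\nu\|\le1,\qquad t\|P_\nu\|_Q\le\tfrac14n^{-1/2},
$$

*and that $\Delta=t|\int\eta_j\,d\nu|$ satisfies $\sqrt n\Delta\to\infty$. Then the conclusion of Theorem 2 holds with $\Delta_n=\Delta/4$.*

**Proof of Lemma 6.** Let $\nu_\pm$ be the positive and negative parts of $\nu$. The measures $\pi_\pm=(1-t\|\nu\|/2)\pi+t\nu_\pm$ are probabilities, and $P_{\pi_\pm}\ge Q/2$. Hence

$$
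\chi^2(P_{\pi_+},P_{\pi_-})\le2t^2\|P_\nu\|_Q^2\le\frac1{32m}.
$$

Draw the predictors of the groups independently from $\pi_+$, or independently from $\pi_-$. The two resulting laws of the data have total variation distance at most $\frac12(e^{1/32}-1)^{1/2}<0.1$.

The two prior means of $\theta_j$ differ by $\Delta$, and the prior variances are at most $B^2/m=o(\Delta^2)$. Suppose an estimator had error below $\Delta/4$ with probability above $3/4$ at every parameter value. Choosing the nearer prior mean would give a test whose two error probabilities sum to at most $1/2+o(1)$. This contradicts the total variation bound. ∎

**Proof of Theorem 2.** For an integer $J\ge1$, put $\zeta_l=1-l/(4J)$, $l=0,\dots,J$. Let $c_l$ be the weights of the $J$th divided difference at these nodes. Then

$$
\sum_lc_l=0,\qquad
\sum_l|c_l|=\frac{(8J)^J}{J!}\le e^{3.1J},\qquad
\Big|\sum_lc_l\log\zeta_l\Big|\ge\frac1J. \tag{A8}
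$$

The last bound is the mean value theorem for divided differences.

Fix a base value of $\eta$. Let $N$ be the number of observed events of type $j$ in a group, and let $\Lambda$ be the sum of $\mu_{ij}Y_i$ over the group. Multiplying the type-$j$ hazard by $\zeta>0$ has likelihood ratio $L_\zeta=\zeta^Ne^{(1-\zeta)\Lambda}$, given the frailties. This expression is entire in $\zeta$, and

$$
|L_\zeta|^2=L_{|\zeta|^2}\,e^{|1-\zeta|^2\Lambda}. \tag{A9}
$$

For $j=1$, changing the recurrence hazard does not alter the law of $\Lambda$, so $E|L_\zeta|^2=Ee^{|1-\zeta|^2\Lambda}$. For either $j$, if $\Lambda\le\Lambda_0$, then $E|L_\zeta|^2\le e^{|1-\zeta|^2\Lambda_0}$.

Cauchy's formula for divided differences and Minkowski's inequality give, for $\rho>1$,

$$
\Big\|\sum_lc_lL_{\zeta_l}\Big\|_2\le\frac{\rho}{(\rho-1/4)^{J+1}}\sup_{|\zeta-1|=\rho}\|L_\zeta\|_2 . \tag{A10}
$$

These statements also hold conditionally on the frailties.

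Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^2$. In parts 2 and 3, $Q$ is the law at the base value $\eta$, and $\nu$ puts mass $c_l$ at $\eta+\mathbf e_j\log\zeta_l$.

*Proof of part 2.* Take the base value $(0,1)$. Then $\mu_{i1}Y_i\le E_i/e$, where the $E_i=\mu_{i2}D_i$ are independent standard exponential variables. With $\rho=3/2$ we have $\rho^2<e$, so (A10) gives $\|P_\nu\|_Q\le C(4/5)^J$.

Choose $J=\lfloor(\log n)/10\rfloor$ and $t=cn^{-1/2}(5/4)^J$. Then $\|\nu\|\le n^{0.31}$, and Lemma 6 applies with $\Delta\ge t/J$. Since $\log(5/4)>0.22$, we obtain $\Delta/4\ge n^{-0.48}$ for large $n$.

*Proof of part 3.* Take the base value $(0,0)$. If $j=1$ and $\gamma>1$, then

$$
\mu_{i1}Y_i=e^{u_i}\min(1,D_i)\le(e^{\gamma u_i}D_i)^{1/\gamma}=E_i^{1/\gamma}.
$$

Young's inequality gives $\rho^2E_i^{1/\gamma}\le E_i/2+C\rho^b$, with $b=2\gamma/(\gamma-1)$. In the other cases $\Lambda\le T$, and we take $b=2$. In every case, $\|L_\zeta\|_2\le e^{C\rho^b}$ on $|\zeta-1|=\rho$.

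Choose $J=\lceil bk\rceil$ and $\rho=J^{1/b}$. By (A10),

$$
\|P_\nu\|_Q\le e^{CJ}J^{-J/b}\le n^{-1+o(1)}.
$$

Lemma 6 applies with $t=e^{-3.1J}$, and gives $\Delta/4\ge e^{-Ck}$.

*Proof of part 1.* We first use extrapolation to imitate a shift of the frailty into a region where the type-$j$ hazard is bounded. We then apply (A10) in that region.

Put $\gamma_1=1$, $\gamma_2=\gamma$ and $\varsigma=\operatorname{sign}\gamma_j$. For real $z$, let $P_{z,\zeta}$ be the law of one subject with predictors

$$
\eta(z,\zeta)=\varsigma\phi z\,(1,\gamma)+\mathbf e_j\log\zeta .
$$

Under this law, $v=z+\varsigma u/\phi$ is $N(z,1)$. The conditional law of the data given $v$ does not depend on $z$, and the type-$j$ hazard is $\zeta e^{|\gamma_j|\phi v}$.

Let $k'=\lfloor k/2\rfloor$, $L=c_2\sqrt{k'}$ for a small constant $c_2\le1/2$, and $J=\lfloor L^2/20\rfloor$. Put $z_r=r/(B^2k')$ for $r=1,\dots,k'$. Every point $\eta(z_r,\zeta_l)$ lies in $[-B,B]^2$.

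Let $a_r$ be the Lagrange weights satisfying $\sum_ra_rP(z_r)=P(-L)$ for all polynomials $P$ of degree less than $k'$. Their product formula gives $\sum_r|a_r|\le(CL)^{k'}$, and $\sum_ra_r=1$. Since $\varphi_{z,1}/\varphi_{0,1}=\sum_iz^i\mathrm{He}_i/i!$, a sufficiently small $c_2$ gives

$$
\Big\|\frac{\sum_ra_r\varphi_{z_r,1}-\varphi_{-L,1}}{\varphi_{0,1}}\Big\|_{L^2(\varphi_{0,1})}
\le\sum_{i\ge k'}\frac{(CL)^{k'}+L^i}{\sqrt{i!}}\le(Cc_2)^{k'}\le e^{-L^2}. \tag{A11}
$$

Let $\nu$ put mass $a_rc_l$ at $\eta(z_r,\zeta_l)$, and let $Q=(J+1)^{-1}\sum_lP_{0,\zeta_l}$. By (A8), $\nu$ has total mass zero, and

$$
\Big|\int\eta_j\,d\nu\Big|\ge\frac1J,\qquad\|\nu\|\le(CL)^{k'}e^{3.1J}=n^{1/4+o(1)}.
$$

Split $P_{-L,\zeta}=P_\zeta^++P_\zeta^-$ according to whether $v>0$ or $v\le0$. Then

$$
P_\nu=\sum_lc_l\Big(\sum_ra_rP_{z_r,\zeta_l}-P_{-L,\zeta_l}\Big)+\sum_lc_lP_{\zeta_l}^++\sum_lc_lP_{\zeta_l}^- .
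$$

We bound the three sums, using $\|\cdot\|_Q\le\sqrt{J+1}\,\|\cdot\|_{P_{0,\zeta_l}}$ for every $l$.

By (A11), the first sum has norm at most $\sqrt{J+1}\,e^{3.1J-L^2}$.

On $v>0$ we have $\varphi_{-L,1}\le e^{-L^2/2}\varphi_{0,1}$, so $P_\zeta^+\le e^{-L^2/2}P_{0,\zeta}$. The second sum therefore has norm at most $\sqrt{J+1}\,e^{3.1J-L^2/2}$.

For the third sum, retain $v$ together with the data. Its density relative to the joint law at $(z,\zeta)=(0,1)$ is

$$
I(v\le0)\,e^{-Lv-L^2/2}\sum_lc_lL_{\zeta_l}.
$$

On $v\le0$ we have $\Lambda\le1$. Apply (A9) and (A10) conditionally on $v$, with $\rho=\sqrt J$. The third sum then has norm at most

$$
\sqrt{J+1}\;e^{L^2/2+J/2}\,\frac{\sqrt J}{(\sqrt J-1/4)^{J+1}}\le e^{-L^2}
$$

for large $n$.

Altogether, $\|P_\nu\|_Q\le e^{-L^2/4}$. Lemma 6 applies with $t=\frac14n^{-1/2}e^{L^2/4}$, because $t\|\nu\|\le n^{-1/4+o(1)}$. Since $L^2$ is of order $k$, it gives $\Delta/4\ge t/(4J)\ge n^{-1/2}e^{ck}$. ∎
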